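# Sharp Convergence Thresholds for Newton Multiplicative Schwarz Methods with Symmetric Positive Definite Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with full steps when each linear system is treated with $m$ multiplicative Schwarz sweeps with exact local solvers. The Jacobians are symmetric positive definite, and any two of them differ by at most a factor $\kappa$. The eigenvalues of the additive Schwarz operator are bounded by an integer $q\ge2$, as happens when the subdomains have $q$ colors. We prove global convergence for $\kappa<1+1/(qm)$. If the number of subdomains is unrestricted, this threshold is sharp for every $q$ and $m$. Thus one more inner sweep can turn global convergence into divergence. For $p\ge q$ subdomains, the threshold for $\kappa-1$ has exact order $1/(q\min\{m,1+\log(p/q)\})$. The worst-case radius of convergence has the same order under a Lipschitz condition at the solution in the energy norm.

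**Key words.** Nonlinear systems. Newton's method. Multiplicative Schwarz. Inner iterations. Global convergence. Orderings.

**AMS subject classifications.** 65H10, 65F10, 65N55

## 1. Introduction and Preliminaries

Consider a system $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^n$ and solution $x^*$. Arnal, Migallón, Penadés, and Szyld [1] analyzed Newton's method with Schwarz iterations as the inner solver. For symmetric positive definite Jacobians they proved convergence in an unspecified neighborhood of $x^*$, using the theory of [9], [13]. Their rate estimate improves with the number of inner sweeps. We ask whether additional sweeps also make the method *safer*. More precisely, how much nonlinearity can the method tolerate, given the decomposition and the number of sweeps?

We first describe the method. Let $R_1,\dots,R_p$ be the restrictions to $p$ possibly overlapping subdomains, i.e., subsets covering $\{1,\dots,n\}$. Let $V_k$ be the range of $R_k^T$. For a symmetric positive definite matrix $J$, write $\|y\|_J^2=y^TJy$ and

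$$P_k=R_k^T(R_kJR_k^T)^{-1}R_kJ,\qquad T=(I-P_p)\cdots(I-P_1).$$

Thus $P_k$ is the $J$-orthogonal projection onto $V_k$. When $J=F'(x)$ we write $P_k(x)$ and $T(x)$. With $m_\ell\ge1$ sweeps at step $\ell$, started from zero, the Newton multiplicative Schwarz method is

$$x^{(\ell+1)}=x^{(\ell)}-\big(I-T(x^{(\ell)})^{m_\ell}\big)F'(x^{(\ell)})^{-1}F(x^{(\ell)}).\tag{1.1}$$

We use the following conditions, where $q$ is an integer with $2\le q\le p$, and $\preceq$ is the positive semidefinite order.

- (i) $F$ is continuously differentiable, and every $F'(x)$ is symmetric positive definite.
- (ii) $\lambda_{\max}\big(\sum_kP_k(x)\big)\le q$ for all $x$.
- (iii) $F'(y)\preceq\kappa F'(x)$ for all $x,y$.

For local results we replace (iii) by the energy norm version of the Lipschitz condition of [1]. Here $\|\cdot\|_*=\|\cdot\|_{F'(x^*)}$.

- (iv) $|w^T(F'(x)-F'(x^*))w|\le L\|x-x^*\|_*\|w\|_*^2$ for all $x,w$.

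Subdomains $i\ne j$ are *coupled* if $R_iJR_j^T\ne O$. A *$q$-coloring* gives different colors, out of $q$, to coupled subdomains. The projections of one color then add up to an orthogonal projection, so a $q$-coloring of each Jacobian implies (ii).

Our results are expressed in terms of

$$\Gamma=q\min\{m,h\},\qquad h=1+\tfrac12\lceil\log_2(p/q)\rceil.\tag{1.2}$$

Under (i)–(iii), the method with at most $m$ sweeps per step converges globally if $\kappa<1+1/\Gamma$ (Theorem 3.1). With $m$ sweeps it can diverge for every $\kappa>1+64/\Gamma$, and, when $p$ is large, for every $\kappa>1+1/(qm)$ (Theorem 4.2). The threshold for the exact Newton method is $\kappa=2$. So the answer to our first question is negative. Corollary 4.4 gives the corresponding radius of convergence under (iv). Section 5 shows that the effect already occurs for Newton–Gauss–Seidel on well-conditioned semilinear systems.

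The theory of inexact Newton methods [4], [6] is based on the relative residual of the inner solve, and its guarantees deteriorate as that residual approaches one. Mesh-independent results such as [2], [3] use inner solvers with a uniform rate. Our thresholds do not involve the inner rate. Moré [8] proved global convergence of Newton–Gauss–Seidel methods under convexity and sign conditions on $F$. Condition (iii) is a matrix form of the Hessian stability of Karimireddy, Stich, and Jaggi [7], who obtain global convergence for damped, possibly inexact, steps. Our descent argument is of the same standard type; see also [5]. To our knowledge, sharp thresholds for the full steps (1.1) have not been given before. They rest on two linear results, which we prove in section 2 and compare there with [10], [11], [12].

## 2. Multiplicative Schwarz Methods

### 2.1. An Estimate for Repeated Sweeps

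We bound the total correction made in $m$ sweeps by the energy that they remove.

**LEMMA 2.1.** *Let $J$ be symmetric positive definite with $\lambda_{\max}(\sum_kP_k)\le q$. Then $\|T\|_J<1$, and for all $m\ge1$ and all $y$,*

$$\|y-T^my\|_J^2\le\Gamma\,\big(\|y\|_J^2-\|T^my\|_J^2\big).\tag{2.1}$$

*If each subdomain is coupled to at most $\Delta$ others, then (2.1) also holds with $\Delta+1$ in place of $\Gamma$.*

*Proof.* We use the $J$-inner product on $\mathbb R^n$ and the product inner product on $W=V_1\times\dots\times V_p$. Let $Z:W\to\mathbb R^n$ add the $p$ components, so that $Z^*y=(P_1y,\dots,P_py)$. Since $ZZ^*=\sum_kP_k$, the operator $G=Z^*Z$ satisfies $O\preceq G\preceq qI$. Write $G=I+E+E^*$ with $E$ strictly block lower triangular, and put $K=E-E^*$. Every block of $G$ has norm at most one.

Let $y_j=T^jy$, and let $u_j\in W$ collect the $p$ corrections subtracted in sweep $j$. The $k$th correction is the projection onto $V_k$ of what remains after the first $k-1$ corrections. Hence

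$$(I+E)u_j=Z^*y_{j-1},\qquad y_{j-1}-y_j=Zu_j,\qquad \|y_{j-1}\|^2-\|y_j\|^2=\|u_j\|^2.\tag{2.2}$$

If $\|y_1\|=\|y_0\|$, then $u_1=0$, so $Z^*y=0$ and $y=0$. Thus $\|T\|<1$. With $D=\sum_{j=1}^m\|u_j\|^2=\|y_0\|^2-\|y_m\|^2$, the Cauchy–Schwarz inequality gives

$$\|y_0-y_m\|^2=\Big\|Z\sum_ju_j\Big\|^2\le m\|G\|D\le qmD.$$

To obtain a bound independent of $m$, note that by (2.2),

$$\langle y_{i-1},y_j\rangle-\langle y_i,y_{j-1}\rangle=\langle Zu_i,y_{j-1}\rangle-\langle y_{i-1},Zu_j\rangle=\langle u_i,Ku_j\rangle .$$

Let $k=\lfloor m/2\rfloor$. We take $j=m+1-i$ and sum over $i=1,\dots,k$. The left side telescopes to $\langle y_0,y_m\rangle-\langle y_k,y_{m-k}\rangle$. Therefore

$$\begin{aligned}\|y_0-y_m\|^2-\|y_k-y_{m-k}\|^2&=\sum_{i=1}^k\big(\|u_i\|^2-\|u_{m+1-i}\|^2-2\langle u_i,Ku_{m+1-i}\rangle\big)\\&\le(1+\|K\|)\sum_{i=1}^k\big(\|u_i\|^2+\|u_{m+1-i}\|^2\big).\end{aligned}$$

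The term $\|y_k-y_{m-k}\|^2$ is zero for even $m$, and at most $\|G\|\|u_{k+1}\|^2$ for odd $m$. It follows that

$$\|y_0-y_m\|^2\le\max\{\|G\|,\,1+\|K\|\}\,D.\tag{2.3}$$

It remains to bound $K$. Halve the ordered list of subdomains recursively $\lceil\log_2(p/q)\rceil$ times, so that the final groups have at most $q$ members. Each level contributes to $K$ a direct sum of operators $\begin{bmatrix}O&-C^*\\C&O\end{bmatrix}$. Here $C$ is an off-diagonal block of $G$, and hence of $G-\frac q2I$, so $\|C\|\le q/2$. The rest of $K$ has at most $q-1$ nonzero blocks in each row and column, and so has norm at most $q-1$. Thus $1+\|K\|\le qh$, which proves (2.1).

In the last case of the lemma, the same count of blocks gives $\|K\|\le\Delta$ and $\|G\|\le\Delta+1$, and (2.3) applies. $\square$

The idea of working inward from both ends of the orbit is due to Sakai [12]. His inequality, which also covers quasi-periodic orders, gives (2.1) with the constant $(p-1)(p-2)+3$. Lemma 2.1 with $q=p$ gives the constant $p$. The dyadic bound for a triangular part is the one used by Oswald [10].

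### 2.2. Eigenvalues Near the Unit Circle

We identify $\mathbb C^p$ with $\mathbb R^{2p}$ and take the two real coordinates of each complex entry as one subdomain. A Hermitian positive definite matrix $A=I+E+E^*$ with unit diagonal then becomes a real symmetric positive definite matrix. For this matrix, $\lambda_{\max}(\sum_kP_k)=\lambda_{\max}(A)$, and $T$ is the complex linear Gauss–Seidel operator $-(I+E)^{-1}E^*$. Let $H_N=\sum_{l=1}^N1/l$.

**LEMMA 2.2.** *Let $q\ge2$, $p=qN$, $0<\theta\le\pi$, and $0<\varepsilon\le1/2$. Suppose that*

$$M=(1-\varepsilon)\min\Big\{q,\ \frac{\theta(qH_N-2)}{8\pi}-\varepsilon\Big\}\ge\theta .$$

*Then there is a $q$-colorable Hermitian circulant matrix $A$ of order $p$, with unit diagonal and spectrum in $[\varepsilon,\varepsilon+(1-\varepsilon)q]$, such that $T$ has an eigenvalue $\lambda=e^{-\eta+i\theta}$ with*

$$0<\eta\le\frac{\theta^2}{2M}\Big(1+\frac{\theta^2}{M^2}\Big).\tag{2.4}$$

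*An eigenvector is $v=(1,z,\dots,z^{p-1})^T$, where $z=e^{(-\eta+i\theta)/p}$.*

*Proof.* Let $\omega=e^{2\pi i/p}$. We take $A_{jk}=a_{j-k}$ for $0\le j,k<p$, where

$$a_k=\frac1p\sum_{l\bmod p}\mu_l\,\omega^{lk}.$$

The eigenvalues $\mu_l$ depend on a parameter $t\in[0,N]$. For $-N<l\le N$, let $\nu_l$ be $q$ times the length of $[l-1,l]\cap[-t,N-t]$. Let $\nu_l=0$ for the other residues modulo $p$, and put $\mu_l=\varepsilon+(1-\varepsilon)\nu_l$.

We have $\nu_l+\nu_{l+N}=q$ for $-N<l\le0$. Hence the $\mu_l$ in each residue class modulo $N$ add up to $q$. This gives $a_0=1$, and $a_k=0$ for all other multiples $k$ of $q$ modulo $p$. Thus $j\mapsto j\bmod q$ is a $q$-coloring.

Since $\lambda=z^p$, entry $j$ of $\lambda(I+E)v+E^*v$ equals

$$z^{p+j}\sum_{k=0}^{p-1}a_kz^{-k}=z^{j}(\lambda-1)\,\frac1p\sum_l\frac{\mu_lz}{z-\omega^l}.$$

Using $\sum_l\mu_l=p$, we conclude that $Tv=\lambda v$ if

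$$\Psi(\eta,t):=\sum_l\mu_lc_l=1,\qquad c_l=\frac1p\,\frac{\omega^l+z}{\omega^l-z}.\tag{2.5}$$

With $\alpha=\eta/(2p)$ and $\beta_l=(2\pi l-\theta)/(2p)$,

$$c_l=\frac{\coth(\alpha+i\beta_l)}p=\frac{\sinh\alpha\cosh\alpha-i\sin\beta_l\cos\beta_l}{p\,(\sinh^2\alpha+\sin^2\beta_l)}.\tag{2.6}$$

Define $\tau\in(0,1]$ by $2\tau/(1+\tau^2)=\theta/M$, and $\eta_1>0$ by $\sinh(\eta_1/2p)=\tau\sin(\theta/2p)$. We solve (2.5) with $0<\eta\le\eta_1$, treating the imaginary part first.

For $-N<l\le N$ we have $\theta/(2p)\le|\beta_l|<\pi/2$. In this range, $\operatorname{Im}c_l$ is positive for $l\le0$, negative for $l\ge1$, and at most $2/\theta$ in absolute value. Moreover,

$$\sum_{l\bmod p}c_l=\frac{1+\lambda}{1-\lambda},\qquad 0\le\operatorname{Im}\frac{1+\lambda}{1-\lambda}=\frac{\sin\theta}{\cosh\eta-\cos\theta}\le\frac2\theta .$$

Increasing $t$ moves weight from positive indices to nonpositive ones. Hence $\operatorname{Im}\Psi$ is strictly increasing in $t$, and it is positive at $t=N$.

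For $1\le l\le N$ we have $\sinh\alpha\le\sin\beta_l$. Also $\cot b\ge1/b-2/\pi$ on $(0,\pi/2]$, by concavity of $b\cot b$. Therefore

$$-q\sum_{l=1}^N\operatorname{Im}c_l\ge\frac q{2p}\sum_{l=1}^N\cot\frac{\pi l}p\ge\frac{qH_N-2}{2\pi}.$$

For $0\le t\le1$, the weight moved from index $N$ to index $0$ is $qt$. Since $\varepsilon\le1/2$,

$$\operatorname{Im}\Psi\le\frac{2\varepsilon}\theta+(1-\varepsilon)\Big(\frac{4qt}\theta-\frac{qH_N-2}{2\pi}\Big)\le\frac{4(1-\varepsilon)}\theta\Big(qt+\varepsilon-\frac{\theta(qH_N-2)}{8\pi}\Big).$$

This is negative at $t=0$. So $\operatorname{Im}\Psi$ has a unique zero $t(\eta)$, which depends continuously on $\eta$. The same inequality shows that at this zero

$$\mu_0\ge(1-\varepsilon)\,q\min\{t(\eta),1\}\ge M.$$

By (2.6), every $\operatorname{Re}c_l$ is positive and tends to zero as $\eta\to0$. At $\eta=\eta_1$,

$$\operatorname{Re}\Psi\ge M\operatorname{Re}c_0\ge\frac{M\tau}{p(1+\tau^2)\sin(\theta/2p)}\ge\frac{2M\tau}{(1+\tau^2)\theta}=1.$$

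Hence $\Psi(\eta,t(\eta))=1$ for some $\eta\in(0,\eta_1]$. Finally, $\eta_1\le\tau\theta$ and $\tau=\theta(1+\tau^2)/(2M)\le\theta/M$, which give (2.4). $\square$

The degenerate member $N=2$, $t=1$, $\varepsilon=0$ of this family is, up to a diagonal unitary scaling, the example of equally spaced lines in [11]. That a logarithm is needed in estimates of the *linear* convergence rate was shown in [10].

## 3. Convergence of Newton Multiplicative Schwarz Methods

Under (i), $F$ is the gradient of a convex function $f$. If (iii) also holds, then $f$ is strongly convex and $x^*$ is its unique minimizer. In this section we allow $m=\infty$, in which case $\Gamma=qh$.

**THEOREM 3.1.** *Suppose that $F$ satisfies (i)–(iii), that $m_\ell\le m$ for all $\ell$, and that $\kappa<1+1/\Gamma$. Then the iterates (1.1) converge to $x^*$, at least $R$-linearly, for every $x^{(0)}$.*

*Proof.* Put $x=x^{(\ell)}$, $J=F'(x)$, $d=J^{-1}F(x)$, and $s=(I-T(x)^{m_\ell})d$. Let

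$$D=\|d\|_J^2-\|d-s\|_J^2=2F(x)^Ts-\|s\|_J^2 .$$

Lemma 2.1 gives $\|s\|_J^2\le\Gamma D$. By (iii) and Taylor's formula,

$$f(x-s)\le f(x)-F(x)^Ts+\frac\kappa2\|s\|_J^2\le f(x)-\frac{1-(\kappa-1)\Gamma}2\,D.\tag{3.1}$$

Also $D\ge(1-\|T(x)\|_J^2)\|d\|_J^2$. Since $F'(y)\succeq J/\kappa$ for all $y$, we have $f(x)-f(x^*)\le\frac\kappa2\|d\|_J^2$. Therefore

$$f(x-s)-f(x^*)\le\Big(1-\frac{(1-(\kappa-1)\Gamma)(1-\|T(x)\|_J^2)}\kappa\Big)\big(f(x)-f(x^*)\big).$$

The iterates stay in a compact level set of $f$. On that set the continuous function $\|T(x)\|_{F'(x)}$ has a maximum less than one. The result follows by strong convexity. $\square$

**THEOREM 3.2.** *Suppose that $F(x^*)=0$ and that (i), (ii), and (iv) hold for $L\|x-x^*\|_*<1$. If $m_\ell\le m$ for all $\ell$, then the iterates (1.1) converge to $x^*$ whenever*

$$L\|x^{(0)}-x^*\|_*\le\frac1{2\Gamma+2}.$$

*Proof.* Let $\delta<1/(2\Gamma+1)$, and let $B$ be the ball $L\|x-x^*\|_*\le\delta$. By (iv), condition (iii) holds on $B$ with $\kappa=(1+\delta)/(1-\delta)<1+1/\Gamma$. Integrating (iv) shows that, for $r=\|x-x^*\|_*$,

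$$\tfrac12r^2(1-Lr/3)\le f(x)-f(x^*)\le\tfrac12r^2(1+Lr/3).$$

Now

$$\frac{1+1/(6\Gamma+6)}{1-1/(6\Gamma+3)}<1+\frac1{3\Gamma+1}<\Big(\frac{2\Gamma+2}{2\Gamma+1}\Big)^2.$$

So, for $\delta$ close to $1/(2\Gamma+1)$, the point $x^{(0)}$ lies in $B$ and $f(x^{(0)})<\min_{\partial B}f$.

Let $x\in B$ satisfy $f(x)\le f(x^{(0)})$, and let $s$ be the step at $x$. The convex function $t\mapsto-tF(x)^Ts+\frac\kappa2t^2\|s\|_J^2$ vanishes at $0$. It is nonpositive at $1$ by the second inequality in (3.1). Hence $f(x-ts)\le f(x)$ for $0\le t\le1$ as long as the segment stays in $B$, and so the segment never reaches $\partial B$. The proof of Theorem 3.1 now applies in $B$. $\square$

**REMARK 3.3.** These proofs use only (2.1) and the continuity and contractivity of $T(x)$. They give the following constants, for arbitrary $m_\ell$.

- If all Jacobians share a $q$-coloring and the sweep goes color by color, then $\Gamma$ can be replaced by $q$. Indeed, merging each color into one subdomain leaves $T(x)$ unchanged.
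- If each subdomain is coupled to at most $\Delta$ others, then $\Gamma$ can be replaced by $\Delta+1$, in any ordering.
- If the inner iteration matrix is $J$-self-adjoint with spectrum in $[0,1)$, then $\Gamma$ can be replaced by $1$, since $(1-t)^2\le1-t^2$ on $[0,1]$. This covers the exact Newton method, symmetrized multiplicative Schwarz, and additive Schwarz with damping factor at most $1/q$.

## 4. Sharpness of the Thresholds

We now turn the eigenvalues of section 2.2 into divergent nonlinear iterations. For $|\zeta|<1$, let

$$g(\zeta)=\frac{|1-\zeta|^2}{1-|\zeta|^2}.$$

**LEMMA 4.1.** *Let $A$ be Hermitian positive definite of order $p$, with unit diagonal and $\lambda_{\max}(A)<q$. Suppose that $T^m$ has an eigenvalue $\zeta$ and that $\kappa>1+1/g(\zeta)$. Then there is a $C^\infty$ map $F$ on $\mathbb R^{2p}$ satisfying (i)–(iii), with $x^*=0$, that has the following properties.*

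1. *For all $x^{(0)}$ in a neighborhood of a point $v$, the iterates (1.1) with $m_\ell=m$ tend to infinity, and $F'(x^{(\ell)})=A$ for all $\ell$.*
2. *Condition (iv) holds with a constant $L$ such that $L\|v\|_*<1-1/\kappa$.*

*Proof.* Choose $\sigma$ with $1+1/g(\zeta)<\sigma<\kappa$, and put $\xi=1-\sigma(1-\zeta)$. Then

$$|\xi|^2=1+\sigma\big[(\sigma-1)|1-\zeta|^2-(1-|\zeta|^2)\big]>1.$$

Let $T^mv=\zeta v$ with $\|v\|_A=1$, and put $v_\ell=\xi^\ell v$ for $\ell\ge0$. For small $\rho\in(0,1)$, the closed $A$-norm balls of radius $\rho$ about the $v_\ell$ are disjoint.

Given $\delta\in(0,1)$, choose a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on some interval $[0,\rho_0]$, $\psi=0$ on $[\rho,\infty)$, and $-\delta\le t\psi'(t)\le0$. A slowly varying function of $\log t$ will do. Define

$$F(x)=\sigma Ax-(\sigma-1)\sum_{\ell\ge0}\psi(\|x-v_\ell\|_A)\,A(x-v_\ell).$$

At each point at most one term of the sum is nonzero. In real coordinates, differentiation gives

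$$F'(x)=cA+c'Aww^TA,\qquad 1\le c\le\sigma,\quad 0\le c'\le(\sigma-1)\delta,\quad\|w\|_A=1,\tag{4.1}$$

where $c,c',w$ depend on $x$. Thus (i) holds, and (iii) holds for small $\delta$. Next, with $J=F'(x)$,

$$\lambda_{\max}\Big(\sum_kP_k(x)\Big)=\max_{u_k\in V_k}\frac{\|\sum_ku_k\|_J^2}{\sum_k\|u_k\|_J^2}\le\big(1+(\sigma-1)\delta\big)\lambda_{\max}(A).$$

So (ii) also holds for small $\delta$.

If $\|x-v_\ell\|_A<\rho_0$, then $F(x)=Ax+(\sigma-1)Av_\ell$ and $F'(x)=A$. One step of (1.1) maps $x$ to

$$x-(I-T^m)\big(x+(\sigma-1)v_\ell\big)=v_{\ell+1}+T^m(x-v_\ell).$$

Since $\|T\|_A<1$, this proves the first property.

Finally, $F'(x)=\sigma A=F'(0)$ for $\|x\|_A<1-\rho$. Elsewhere, by (4.1), $F'(x)$ differs from $F'(0)$ by a relative amount of at most $1-1/\sigma$. Thus (iv) holds with $L\|v\|_*=(1-1/\sigma)/(1-\rho)$. This is less than $1-1/\kappa$ for small $\rho$. $\square$

**THEOREM 4.2.** *Let $q\ge2$ and $m\ge1$ be integers. Suppose that either*

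*(a) $\kappa>1+1/(qm)$ and $p$ is sufficiently large, or*

*(b) $p\ge q$ is arbitrary and $\kappa>1+64/\Gamma$.*

*Then there is a $C^\infty$ map $F$ with $p$ subdomains, satisfying (i)–(iii), for which the method (1.1) with $m_\ell=m$ diverges from a nonempty open set of initial vectors. All Jacobians used by these iterations have a common $q$-coloring, and property 2 of Lemma 4.1 holds.*

*Proof.* By Lemma 4.1, it suffices to find a $q$-colorable $A$ with $\lambda_{\max}(A)<q$ and an eigenvalue $\zeta$ of $T^m$ with $g(\zeta)>1/(\kappa-1)$. We apply Lemma 2.2 with $N=\lfloor p/q\rfloor$ and append an identity block of order $p-qN$. For $\zeta=\lambda^m$,

$$g(\zeta)=\frac{\cosh m\eta-\cos m\theta}{\sinh m\eta}.\tag{4.2}$$

(a) Fix $\varepsilon$ so small that $M=(1-\varepsilon)q$ satisfies $mM>1/(\kappa-1)$. For each fixed $\theta\le1$, Lemma 2.2 applies with this $M$ once $N$ is large. By (2.4) and (4.2),

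$$g(\zeta)\ge\frac{1-\cos m\theta}{\sinh\big(m\theta^2(1+\theta^2/M^2)/(2M)\big)}.$$

The right side tends to $mM$ as $\theta\to0$. So we choose $\theta$ small, and then $N$ large.

(b) If $\Gamma\le64$, then $\kappa>2$, and we take $A=I$ and $\zeta=0$. Let $\Gamma>64$, and put $k=\lceil\log_2(N+1)\rceil\ge1$. Then $h\le(k+2)/2$ and $H_N\ge H_{2^{k-1}}\ge(k+1)/2$, so $h\le\frac32H_N$. Hence

$$X:=\min\Big\{qm,\frac{qH_N-2}8\Big\}\ge\frac{\Gamma-3}{12}>\pi .$$

Take $\theta=\pi/m$. Then $mM\to X$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 2.2 therefore applies and gives $\eta\le\theta^2/M$. By (4.2),

$$g(\zeta)=\coth\frac{m\eta}2\ge\frac2{m\eta}\ge\frac{2mM}{\pi^2}.$$

As $\varepsilon\to0$, the last expression tends to $2X/\pi^2\ge(\Gamma-3)/60>\Gamma/64$. Thus $g(\zeta)>1/(\kappa-1)$ for small $\varepsilon$. $\square$

Lemma 4.1 with $A=I$ also shows that the threshold $\kappa=2$ for the exact Newton method is sharp. We can now answer the first question of section 1.

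**COROLLARY 4.3.** *For all $q\ge2$ and $m\ge2$, there are a map $F$ and an ordered decomposition satisfying (i)–(iii) with the following properties. The exact Newton method converges globally, and so does (1.1) whenever all $m_\ell\le m-1$. With $m_\ell=m$, the method (1.1) diverges from a nonempty open set.*

*Proof.* Choose $\kappa$ strictly between $1+1/(qm)$ and $1+1/(q(m-1))$. Apply Theorem 4.2(a), Theorem 3.1, and Remark 3.3. $\square$

Let $r(p,q,m)$ be the supremum of all $r$ such that $L\|x^{(0)}-x^*\|_*<r$ guarantees convergence of (1.1) with $m_\ell=m$, for all problems with $p$ subdomains satisfying (i), (ii), and (iv).

**COROLLARY 4.4.** *For $2\le q\le p$ and $m\ge1$,*

$$\frac1{2\Gamma+2}\le r(p,q,m)\le\frac{64}{\Gamma+64},\qquad \frac1{2(qm+1)}\le\inf_{p\ge q}r(p,q,m)\le\frac1{qm+1}.$$

*Proof.* The lower bounds follow from Theorem 3.2. For the upper bounds, use property 2 in Theorem 4.2, and let $\kappa$ decrease to $1+64/\Gamma$ and to $1+1/(qm)$, respectively. $\square$

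## 5. A Semilinear Example

The maps of section 4 satisfy (ii) everywhere, but their Jacobians need not be $q$-colorable away from the iterates. For $q=2$, we show that the order $1/m$ persists with a fixed sparsity pattern and a diagonal nonlinearity. When the subdomains are single unknowns, (1.1) is the Newton–Gauss–Seidel method of [9].

**THEOREM 5.1.** *There is a constant $C\ge1$ with the following property. For each $m>10C$ there is a system*

$$F(x)=Ax+\big(\varphi_1(x_1),\dots,\varphi_n(x_n)\big)^T=0,$$

*where $A$ is symmetric with a bipartite graph and spectrum in $[\frac12,\frac32]$, and the $\varphi_i$ are smooth with $|\varphi_i'|\le C/m$, such that:*

1. *Newton–Gauss–Seidel with $m$ sweeps has an attracting cycle of period two.*
2. *It converges globally if all $m_\ell<m/(10C)$.*
3. *In the red-black ordering it converges globally for arbitrary $m_\ell$.*

*Proof.* Below, $C_1,C_2,\dots$ are absolute constants. Apply Lemma 2.2 with $q=2$, $\varepsilon=\frac12$, $\theta=\pi/m$, and the least $N$ with $H_N\ge10m+1$. Then $M=1$ and $\eta\le\theta^2\le1$. We have $T^mv=-e^{-m\eta}v$ and

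$$\gamma:=\tanh(m\eta/2)\le\pi^2/(2m).$$

Summing a geometric series gives

$$(Av)_j=\frac{1-\lambda}p\sum_{-N<l\le N}\frac{\mu_l\,\omega^{l(j+1)}}{\omega^l-z}.$$

Here $\mu_l\le\frac32$ and $|1-\lambda|\le\theta+\eta\le2\pi/m$. Also

$$|\omega^l-z|\ge2|z|^{1/2}|\sin\beta_l|\ge\frac{|2\pi l-\theta|}{C_1p}.$$

It follows that $|(Av)_j|\le C_2m^{-1}(1/\theta+H_N)\le C_3$, while $|v_j|\ge e^{-1}$.

Apply a diagonal unitary similarity so that each $v_j$ has argument $\pi/4$. This preserves the pattern, diagonal, and spectrum of $A$, and transforms $T$ by the same similarity. In the $n=2p$ real coordinates we then have $v_i>0$ and $|(Av)_i|\le C_4v_i$. The $2\times2$ diagonal blocks of $A$ are identities. Hence the graph of $A$ is bipartite and $T$ is its point Gauss–Seidel matrix.

Fix a smooth odd function $\chi$ equal to one on $[\frac12,\infty)$, and set

$$\varphi_i(t)=\gamma\,(Av)_i\,\chi(t/v_i).$$

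Then $|\varphi_i'|\le C/m$ for an absolute constant $C\ge1$. Near $\pm v$ we have $F(x)=Ax\pm\gamma Av$. Since $(1+\gamma)(1+e^{-m\eta})=2$, one step maps $\pm v+y$ to $\mp v+T^my$ for small $y$. This proves the first statement.

Conditions (i) and (ii) hold with $q=2$. Since $A\succeq I/2$, condition (iii) holds with

$$\kappa=\frac{1+2C/m}{1-2C/m}\le1+\frac{5C}m<\frac32 .$$

The other two statements now follow from Theorem 3.1 and Remark 3.3. $\square$

## 6. Conclusions

For symmetric positive definite Jacobians satisfying (ii), with no restriction on the number or ordering of the subdomains, the exact threshold for global convergence with $m$ sweeps is $\kappa=1+1/(qm)$. With $p$ subdomains, the tolerated nonlinearity decreases in proportion to $1/m$ until $m$ is of order $1+\log(p/q)$, and then levels off.

The bad examples necessarily have many subdomains, some of them with many neighbors. Bounded coupling, sweeping color by color, and symmetrizing the sweep each remove the dependence on $m$.

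We have not decided whether the constant in $1+1/(qm)$ remains sharp when all Jacobians must share one $q$-coloring. For that class, Theorem 5.1 gives the correct order when $q=2$. The upper bounds in Corollary 4.4 concern the Lipschitz condition at $x^*$ only.
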